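\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mbu}{\mathbf{u}}

\title{\LARGE\bf Optimal Control of Thermostatic Loads without the Maximum
Principle: A Corrected Characterization and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Fontes, Halder, Becerril and Kumar on the cheapest
way to run a set of thermostatic loads under comfort limits and an energy
budget. The theorem is false as printed. We give counterexamples, and prove a
corrected version by short comparison arguments that need no maximum
principle. Under the original feasibility assumption, and for any continuous
price, some optimal control uses only four modes: ON, OFF, and holding either
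comfort limit. If the data are also piecewise analytic and meet the original
nondegeneracy assumption, this control is the only optimal one and has
finitely many arcs. Identical loads need not switch simultaneously, even for
a linear price. We replace that assertion by a sharp bound on the difference
of their controls in terms of their temperature gap.
\end{abstract}

\section{Introduction}

Thermostatically controlled loads (TCLs) such as air conditioners can run a
little earlier or later at no cost in comfort. A utility that manages many of
them can therefore move its purchases toward the cheap hours of the day.
Fontes, Halder, Becerril and Kumar \cite{FHBK} study this planning task in
continuous time. Their main result \cite[Thm.~1]{FHBK} makes three assertions
about the optimal control.
\begin{itemize}
\item[(S1)] Each load is ON, OFF, or uses one of two holding controls, and a
holding control is used only on the comfort limit that it holds.
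\item[(S2)] The control is piecewise constant.
\item[(S3)] Loads with equal dynamics and limits make their transitions to ON
or OFF at the same instants.
\end{itemize}

The argument in \cite{FHBK}, the only one we know of, combines a normal
maximum principle for state-constrained problems \cite{FF}, an analysis of
its measure multipliers, and dynamic programming. Is there a more direct
route? No argument can establish the theorem as printed, because (S2) and
(S3) are false under its assumptions, and (S1) can fail when several controls
are optimal. We therefore prove a corrected theorem. Assertion (S1) holds for
at least one optimal control, even without the nondegeneracy assumption of
\cite{FHBK}; hence it holds whenever ``the'' optimal control is unambiguous.
Assertion (S2), read as finiteness of the number of arcs, holds under a
condition that follows from the original assumptions when the data are
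piecewise analytic. Assertion (S3) is replaced by a sharp inequality, which
gives simultaneous switching once the temperatures have met. Each part is
proved by writing down a competing control.

The ideas behind these competitors are classical. The perturbation for (S1)
adapts Lindenstrauss's proof of Lyapunov's convexity theorem \cite{Lin}. For
(S2) we decouple the loads by a Lagrange multiplier \cite{Eve} and use the
most rapid approach argument \cite{Mie,SS,Set}. Exponential discounting and
integration by parts are applied to a single leaky store in \cite{FMW}, where
they give sufficient conditions. Synchronization with the comfort limits
removed is treated in \cite[Thm.~1]{HGFKX}, and merging of temperatures as a
consequence of convexity appears for stochastic models in \cite{SXK}.

Section II recalls the problem. Section III states and proves the corrected
theorem, with the proofs of three lemmas in the Appendix. Section IV contains
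the counterexamples, and Section V concludes.

\section{Optimal Planning Problem}

There are $N$ loads, indexed by $i\in[N]:=\{1,\ldots,N\}$. Load $i$ has
temperature $x_i$, coefficients $\alpha_i,\beta_i>0$, and comfort limits
$L_i<U_i$. The price $\pi$ and the ambient temperature $\hat x$ are
continuous on $[0,T]$, and $\hat x>\max_iU_i$. Problem \textbf{(P)} of
\cite{FHBK} is to choose measurable functions $u_i:[0,T]\to[0,1]$ so as to
\begin{align}
&\text{minimize } J(\mbu)=\int_0^T\pi(t)\sum_{i=1}^Nu_i(t)\,\dd t
\quad\text{subject to}\nonumber\\
&\dot x_i=-\alpha_i(x_i-\hat x)-\beta_iu_i\quad\text{a.e.},\label{dyn}\\
&x_i(0)=x_{i0},\qquad L_i\le x_i\le U_i\ \text{ on }[0,T],\label{limits}\\
&G(\mbu):=\int_0^T\sum_{i=1}^Nu_i(t)\,\dd t=E.\label{budget}
\end{align}
A control meeting these constraints is \emph{admissible}. Controls that agree
almost everywhere (a.e.) are identified. We write $\mathbf 1_S$ for the
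indicator of a set $S$.

We shall use one identity repeatedly. If $x$ and $y$ solve \eqref{dyn} for
load $i$ with bounded inputs $u$ and $v$, then
\begin{equation}\label{diff}
\frac{\dd}{\dd t}\big[e^{\alpha_it}(x-y)\big]=\beta_ie^{\alpha_it}(v-u)
\quad\text{a.e.}
\end{equation}
Two Lipschitz functions have equal derivatives a.e.\ on the set where they
agree. Consequently,
\begin{equation}\label{agree}
u=v\quad\text{a.e.\ on }\{t:x(t)=y(t)\}.
\end{equation}

\section{Characterization of Solution}

The constants $U_i$ and $L_i$ solve \eqref{dyn} with the respective inputs
\[
\overline u_i:=\frac{\alpha_i}{\beta_i}(\hat x-U_i),\qquad
\underline u_i:=\frac{\alpha_i}{\beta_i}(\hat x-L_i).
\]
These are the two holding controls. They satisfy
$0<\overline u_i<\underline u_i$, and they vary in time when $\hat x$ does.
Assertions (S1)--(S3) are made in \cite{FHBK} under A1 and A2 below, with H1
added for (S3).

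\textit{Assumption A1:} For all $i$ we have $L_i\le x_{i0}\le U_i$ and
$\overline u_i<1$ on $[0,T]$. Moreover,
\[
\int_0^T\sum_i\overline u_i\,\dd t\ \le\ E\ <\
\int_0^T\sum_i\min\{\underline u_i,1\}\,\dd t.
\]

\textit{Assumption A2:} Both $\pi$ and $\hat x$ are differentiable. For all
$i$ and all constants $A,B$, the set $\{t:\pi(t)=Ae^{\alpha_it}+B\}$ contains
no interval of positive length.

\textit{Hypothesis H1:} All loads have the same parameters
$\alpha,\beta,L,U$. Their initial temperatures may differ.

For uniqueness and for finiteness we use the following variants of A2.

\textit{Assumption A2$'$:} Each set $\{t:\pi(t)=Ae^{\alpha_it}+B\}$ has
measure zero.

\textit{Assumption A3:} The price is differentiable, and for each $i$ the
function $\dot\pi-\alpha_i\pi$ takes no value infinitely often. For each $i$,
$[0,T]$ is a finite union of intervals on each of which $\underline u_i\le1$
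throughout or $\underline u_i\ge1$ throughout.

The last clause is automatic if each load can always hold its lower limit, or
if $\hat x$ is constant. Rolle's theorem, applied to $e^{-\alpha_it}(\pi-B)$,
shows that A3 implies A2$'$. Also, A2 implies A3 when $\pi$ and $\hat x$ are
\emph{piecewise analytic}, meaning that they consist of finitely many pieces,
each extending analytically beyond its endpoints. Indeed, if
$\dot\pi-\alpha_i\pi$ took a value infinitely often, it would be constant on
a piece, giving $\pi=Ae^{\alpha_it}+B$ there. Likewise, on each piece
$\underline u_i-1$ vanishes identically or has finitely many zeros. Thus for
polynomial, sinusoidal or spline data, A2$'$ and A3 ask nothing beyond A2.

Ties between optimal controls will be broken in favor of early consumption,
as measured by
\[
K(\mbu):=\int_0^Tt\sum_iu_i(t)\,\dd t.
\]

\begin{theorem}\label{main}
Assume A1. Among the optimal controls of \textbf{(P)}, exactly one minimizes
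$K$. This control $\mbu^*$, with temperatures $x_i^*$, has the following
properties.
\begin{itemize}
\item[(a)] For every $i$ and a.e.\ $t$,
\begin{equation}\label{four}
u_i^*(t)\in\begin{cases}
\{0,1\}&\text{if }L_i<x_i^*(t)<U_i,\\
\{\overline u_i(t)\}&\text{if }x_i^*(t)=U_i,\\
\{\underline u_i(t)\}&\text{if }x_i^*(t)=L_i.
\end{cases}
\end{equation}
Under A2$'$, there is no other optimal control.
\item[(b)] Under A3, for every $i$ the horizon splits into finitely many
intervals on each of which $u_i^*$ is one of
$0,1,\overline u_i,\underline u_i$. If in addition $\hat x$ is constant, then
$u_i^*$ is piecewise constant.
\item[(c)] If loads $i$ and $j$ stay strictly between their limits on
$[s,T]$, then $u_i^*=u_j^*$ there. Under H1, for all $i,j$ and $s\in[0,T]$,
\begin{equation}\label{gap}
\beta\int_s^Te^{\alpha(t-s)}|u_i^*-u_j^*|\,\dd t\le|x_i^*(s)-x_j^*(s)|,
\end{equation}
and all components of $\mbu^*$ coincide from the moment that some one load
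has visited both $L$ and $U$.
\end{itemize}
\end{theorem}

Property \eqref{four} is (S1), with the understanding that
$\underline u_i(t)=1$ is simply the ON mode. By \eqref{gap}, under H1 two
loads switch together from the time their temperatures meet. In particular,
$\mbu^*$ satisfies (S3) if the initial temperatures are equal.

\subsection{Proof of the characterization result}

We begin with existence. By \eqref{diff} with $y=U_i$ and with $y=L_i$, any
control between $\overline u_i$ and $\min\{\underline u_i,1\}$ satisfies
\eqref{limits}. By A1, a convex combination of these two extremes meets the
budget. The admissible set is thus nonempty. It is closed, bounded and convex
in $L^2$, hence weakly compact. So the linear functional $J$ has minimizers,
and $K$ attains its minimum among them. Call a control obtained in this way
\emph{selected}.

\begin{lemma}\label{values}
Every selected control satisfies \eqref{four}. Under A2$'$, so does every
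optimal control.
\end{lemma}

Uniqueness follows by taking midpoints. The midpoint of two selected controls
is selected, so it satisfies \eqref{four}. Where its $i$th component is $0$
or $1$, the two $i$th components agree. Where its $i$th temperature is on a
limit, both temperatures are on that limit, and the components agree a.e.\ by
\eqref{agree}. Hence the two controls are equal. Under A2$'$ the same applies
to any two optimal controls. This proves the first statement of the theorem
and (a).

For (b), we first remove the budget. The pairs $(J(\mbu),G(\mbu))$, over all
controls satisfying \eqref{dyn}--\eqref{limits}, form a convex subset of the
plane. By optimality, $(J(\mbu^*),E)$ is not an interior point of it. A
supporting line there gives $(a,b)\ne(0,0)$ such that $\mbu^*$ minimizes
$aJ+bG$ subject to \eqref{dyn}--\eqref{limits} alone. These constraints do
not couple the loads. So each $u_i^*$ minimizes $\int_0^Tp\,u_i\,\dd t$ under
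its own constraints, where $p:=a\pi+b$.

\begin{lemma}\label{arcs}
Let $p$ be continuous, and let $u_i:[0,T]\to[0,1]$ minimize
$\int_0^Tp\,u_i\,\dd t$ subject to \eqref{dyn}--\eqref{limits}. Let
$[s_0,s_1]$ be an interval on which $c:=e^{-\alpha_it}p$ is strictly
monotone, and on which $\underline u_i\le1$ throughout or
$\underline u_i\ge1$ throughout. On this interval $u_i$ runs in order through
\[
1,\ \underline u_i,\ 0\ \text{ if $c$ increases},\qquad
0,\ \overline u_i,\ 1\ \text{ if $c$ decreases},
\]
where some of the three arcs may be absent.
\end{lemma}

In our case $\dot c=e^{-\alpha_it}[a(\dot\pi-\alpha_i\pi)-\alpha_ib]$. This
has no zeros if $a=0$, and finitely many by A3 if $a\neq0$. Cut $[0,T]$ at
these zeros and at the endpoints of the intervals in A3. By Rolle's theorem,
$c$ is injective, hence strictly monotone, on each piece. Lemma~\ref{arcs}
gives at most three arcs per piece, which proves (b).

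It remains to prove (c). Both $J$ and $K$ depend only on the aggregate
$\sum_iu_i$. The uniqueness of the selected control therefore gives the
following rule.
\begin{itemize}
\item[(R)] An admissible control with the same aggregate as $\mbu^*$ equals
$\mbu^*$.
\end{itemize}
Suppose loads $i$ and $j$ avoid their limits on $[s,T]$. On that interval,
add $\varepsilon(u_j^*-u_i^*)$ to $u_i^*$ and subtract it from $u_j^*$. The
result is admissible for small $\varepsilon>0$, so (R) gives $u_i^*=u_j^*$
there. Rule (R) also yields the last lemma.

\begin{lemma}\label{order}
Assume H1 and $x_{i0}\le x_{j0}$. Then $d:=e^{\alpha t}(x_j^*-x_i^*)$ is
nonnegative and nonincreasing.
\end{lemma}

Label the two loads so that $x_{i0}\le x_{j0}$. By \eqref{diff} and
Lemma~\ref{order},
\[
\beta\int_s^Te^{\alpha t}|u_i^*-u_j^*|\,\dd t=d(s)-d(T)\le d(s),
\]
which is \eqref{gap}. Finally, suppose load $k$ has visited both limits. By
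Lemma~\ref{order}, any other load is either never warmer or never cooler than
load $k$. It has therefore met load $k$, at $L$ in the first case and at $U$
in the second. Applying \eqref{gap} at the meeting time completes the proof
of Theorem~\ref{main}.\hfill$\blacksquare$

\section{Limits of the Characterization: Counterexamples}

All three examples satisfy A1, A2 and H1. They use
\[
\alpha=\beta=1,\qquad\hat x\equiv1,\qquad L=\tfrac14,\qquad U=\tfrac12.
\]
Thus $\dot x_i=1-x_i-u_i$, $\overline u=\frac12$ and $\underline u=\frac34$,
and the budget condition in A1 reads $NT/2\le E<3NT/4$.

\subsection{Example: identical loads that switch at different times}

Take $N=2$, $T=\log2$, $\pi(t)=1+t$, $x_{10}=0.40$ and $x_{20}=0.45$. Put
$t_2=\log1.45$, choose any $t_1\in[\log1.4,\,t_2)$, and let $E=t_1+t_2$.
Since $2<2.03\le e^E<1.45^2<2^{3/2}$, A1 holds. So do A2 and A3. We claim
that the only optimal control is
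\[
u_i^*=\mathbf 1_{[0,t_i)},\qquad i=1,2.
\]

Under this control, $x_i$ falls to $x_{i0}e^{-t_i}\ge0.4/1.45>L$ and then
rises to $x_i(T)=1-(e^{t_i}-x_{i0})/2\le U$, with equality for $i=2$. So
$\mbu^*$ is admissible.

Let $\mbu$ be any admissible control and put $v_i=u_i-u_i^*$. The budget
gives $\int(v_1+v_2)\,\dd t=0$. Since $x_2(T)\le U=x_2^*(T)$, identity
\eqref{diff} gives $\int e^tv_2\,\dd t\ge0$. The function
$c(t)=(t-t_1)e^{-t}$ increases strictly on $[0,T]$, with $c(t_1)=0<c(t_2)$.
Hence
\begin{align*}
&J(\mbu)-J(\mbu^*)=\sum_i\int_0^Tc\,e^tv_i\,\dd t\\
&\quad=\sum_i\int_0^T\big(c-c(t_i)\big)e^tv_i\,\dd t
+c(t_2)\int_0^Te^tv_2\,\dd t.
\end{align*}
Both $c-c(t_i)$ and $v_i$ are nonpositive before $t_i$ and nonnegative after
it. So the right side is nonnegative, and it vanishes only if $v_1=v_2=0$.
This proves the claim.

The loads turn OFF at $t_1\ne t_2$, while both temperatures are strictly
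between the limits. Thus (S3) fails for a whole interval of budgets, and so
does the common switching time asserted in \cite[Prop.~2, Thm.~2]{FHBK}. For
$t_1=\log1.4$ and $s=0$, both sides of \eqref{gap} equal $0.05$, so that
bound is sharp.

The gap in \cite{FHBK} lies in combining its Lemmas 3 and 4. The former uses
the vanishing of the adjoint variables at a free endpoint. The latter
truncates the horizon and fixes the endpoint, and there the adjoint variables
need not vanish.

\subsection{Example: infinitely many switches}

Take $N=1$, $T=1/10$ and $x_{10}=3/8$. Every control keeps $x_1$ in $[0,1]$,
so $|\dot x_1|\le1$ and the comfort limits are never reached. The problem
reduces to minimizing $\int(\pi-1)u\,\dd t$ subject to $\int u\,\dd t=E$.

Let $E=T/2$ and $\pi(t)=1+\phi(t-T/2)$, where
$\phi(s)=e^{-1/s^2}\sin(1/s)$ and $\phi(0)=0$. This price is smooth. On each
side of $T/2$ it is analytic and not monotone, so it agrees with a given
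$Ae^t+B$ at only countably many points. Hence A2 and A2$'$ hold.

Since $\phi$ is odd, the set $\{\pi<1\}$ has measure $E$. Its indicator is
therefore the only optimal control, and it switches infinitely often. Thus A3
cannot be replaced by A2 or A2$'$ in Theorem~\ref{main}(b).

\subsection{Example: a Cantor set and a fifth control value}

Keep $N$, $T$ and $x_{10}$ from the preceding example. Let $C\subset[0,T]$ be
a closed nowhere dense set of measure $0.7\,T$ that contains $0$ and $T$. Put
$\pi=1$ on $C$, and $\pi(t)=1+(t-a)^2(b-t)^2$ on each complementary interval
$(a,b)$. The price is differentiable, because
$0\le\pi(t)-1\le T^2\operatorname{dist}(t,C)^2$. Every interval contains a
subinterval on which $\pi$ is a quartic polynomial, so A2 holds.

For $T/2\le E\le0.7\,T$, the optimal controls are exactly those with integral
$E$ that vanish off $C$. Such a control is zero on every interval on which it
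is a.e.\ constant. So (S2) fails even if countably many pieces are allowed,
and even for $E=0.7\,T$, when the optimal control is unique.

For $E=0.63\,T$, the control $0.9\cdot\mathbf 1_C$ is optimal and takes a
value outside $\{0,1,\frac12,\frac34\}$. Under A1 and A2 alone, (S1)
therefore cannot be asserted for every optimal control.

\section{Conclusions}

We corrected the characterization of optimal TCL consumption in \cite{FHBK}
and proved the corrected statement without adjoint equations, measure
multipliers or a normality theorem. Under A1, a least-squares residual shows
that one optimal control uses only the four modes. Under A3, a maximum or
minimum of three trajectories shows that it has finitely many arcs. Under H1,
simultaneous switching fails in general, and averaging two controls gives the
sharp substitute \eqref{gap}.

\appendix
\section*{Proof of intermediate results}

\subsection{Proof of Lemma \ref{values}}

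The two boundary cases of \eqref{four} hold for every admissible control, by
\eqref{agree} with $y=U_i$ or $y=L_i$. The set $\{L_i<x_i<U_i\}$ is a
countable union of compact intervals. Fix one of them, $I$, and put
$w=u_i(1-u_i)\mathbf 1_I$. We must show that $w=0$ a.e.

Take $f(t)=t$ for the first assertion of the lemma and $f=\pi$ for the
second. Project $f$ orthogonally onto the span of $e^{\alpha_it}$ and $1$ in
$L^2(w\,\dd t)$, and let $r=f-Ae^{\alpha_it}-B$ be the residual. Then $v=wr$
satisfies
\[
\int v\,\dd t=\int e^{\alpha_it}v\,\dd t=0,\qquad
\int fv\,\dd t=\int wr^2\,\dd t.
\]
Replace $u_i$ by $u_i\pm\varepsilon v$, with $\varepsilon>0$ small. The
values stay in $[0,1]$ because $r$ is bounded and $w\le\min\{u_i,1-u_i\}$.
The energy is unchanged. By \eqref{diff}, the temperature is unchanged
outside $I$ and moves by $O(\varepsilon)$ on $I$. Both controls are therefore
admissible.

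Optimality of $\mbu$ forces $\int\pi v\,\dd t=0$, so both are optimal. If
$\mbu$ is selected, minimality of $K$ then forces $\int tv\,\dd t=0$. In
either case $\int wr^2\,\dd t=0$. But $r\ne0$ a.e. For $f=\pi$ this is A2$'$,
and for $f(t)=t$ it holds because $\dot r$ has at most one zero. Hence $w=0$
a.e.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{arcs}}

Drop the index $i$, let $x$ be the trajectory of $u$, and work on
$[s_0,s_1]$. Suppose first that $c$ increases. Let $y_1$ solve \eqref{dyn}
with input $1$ and $y_1(s_0)=x(s_0)$. Let $y_2\equiv L$. Let $y_3$ solve
\eqref{dyn} with input $0$ and $y_3(s_1)=x(s_1)$. By \eqref{diff} and
\eqref{limits}, none of the three exceeds $x$. So
\[
y:=\max\{y_1,y_2,y_3\}
\]
satisfies $L\le y\le x\le U$, and $y=x$ at $s_0$ and $s_1$.

If $\underline u\ge1$, then $y_1\ge L$ by \eqref{diff}, and we omit $y_2$
from the list. In either case the inputs of the listed curves lie in $[0,1]$
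and are in nonincreasing order. By \eqref{diff}, once a later curve in the
list is at or above an earlier one, it remains so. Thus $y$ follows the
listed curves in order. It is the trajectory of a control $v$ that runs
through $1,\underline u,0$.

Use $v$ in place of $u$ on $[s_0,s_1]$. This preserves
\eqref{dyn}--\eqref{limits}. The function $z=e^{\alpha t}(x-y)\ge0$ vanishes
at both endpoints. Minimality of $u$, identity \eqref{diff} and
Riemann--Stieltjes integration by parts give
\begin{equation}\label{parts}
0\le\beta\int_{s_0}^{s_1}p\,(v-u)\,\dd t
=\int_{s_0}^{s_1}c\,\dot z\,\dd t=-\int_{s_0}^{s_1}z\,\dd c.
\end{equation}
Since $z$ is continuous and $c$ increases strictly, $z\equiv0$. Hence $u=v$.

If $c$ decreases, give $y_1$ the input $0$ and $y_3$ the input $1$, take
$y_2\equiv U$, and let $y=\min\{y_1,y_2,y_3\}$. Now $x\le y\le U$, with $y=x$
at the endpoints. The inputs $0<\overline u<1$ increase along the list, so a
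later curve that is at or below an earlier one remains so. Hence $v$ runs
through $0,\overline u,1$. Here $z\le0$ and $c$ decreases strictly, so
\eqref{parts} again gives $z\equiv0$.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{order}}

Put $m(t)=\max\{0,\min_{0\le s\le t}d(s)\}$. This function is Lipschitz and
nonincreasing, with $m(0)=d(0)$ and $0\le m\le|d|$. It suffices to show that
$m=d$.

On the relatively open set $D=\{m\ne d\}$, the function $m$ is locally
constant. Indeed, at a point of $D$ either $d$ exceeds its running minimum or
$d$ is negative. Off $D$ we have $\dot m=\dot d$ a.e.

On $D$, replace both $u_i^*$ and $u_j^*$ by their mean, and let $x_i,x_j$ be
the new temperatures. The aggregate is unchanged, and by H1 so is $x_i+x_j$.
By \eqref{diff}, the function $e^{\alpha t}(x_j-x_i)$ starts at $d(0)$ and
has derivative $0$ a.e.\ on $D$ and $\dot d$ a.e.\ off $D$. It therefore
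equals $m$.

Since $0\le m\le|d|$, the new temperatures have the same mean as the old ones
and are no farther apart. They lie between the old ones, so the new control
is admissible. By (R) it equals $\mbu^*$, and hence $m=d$.
\hfill$\blacksquare$

\end{document}
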